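\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\At}{\texttt{At}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\qm}{\mathord{?}}
\newcommand{\ts}[1]{\Vert #1\Vert}

\title{When is iterated belief revision a Kripke-Lewis update?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonanno interprets a single AGM revision or KM update as belief in a conditional in a Kripke-Lewis frame. We determine what this interpretation requires when Boolean beliefs are changed repeatedly by Boolean inputs. (1) An iterated belief change function arises from belief in nested conditionals if and only if it extends to finite pools of epistemic states so as to satisfy five axioms. Over a finite language, strengthening one axiom and adding two characterizes the functions that arise from partial orders, from Lewis rankings or from Stalnaker well-orders; these three classes coincide. (2) Without pools there is no characterization of the usual kind. If the language has at least two atoms, no set of axioms that compare a bounded number of belief sets captures any of these classes, even among the functions that satisfy the AGM axioms at every step. (3) For finite-state functions over a fixed finite language with at least two atoms, membership in each class is EXPSPACE-complete. An iterated AGM function with a number of states polynomial in $n$ can agree with an update for $2^{2^n}$ steps and still have no Kripke-Lewis model.
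\end{abstract}

\section{Introduction}
Two accounts of belief change are standard: revision, due to Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{AGM85}, and update, due to Katsuno and Mendelzon (KM) \cite{KM91}. They are often told apart by the Ramsey test, which equates believing $\psi$ after a change by $\phi$ with believing beforehand that if $\phi$ then $\psi$. Revision conflicts with the test \cite{Gar86}, while update does not \cite{Gra98}. For one change of one Boolean belief set, however, the contrast disappears. Peppas et al.\ \cite{Pep96} reproduce every such revision by an update. Bonanno \cite{Bon23} obtains both operations from a single semantics, which combines a Kripke belief relation with a Lewis selection function, and matches the familiar axioms with properties of frames.

This leaves open what the Ramsey test demands of an agent who changes her beliefs more than once. Suppose that we know her Boolean beliefs after every sequence of inputs $\phi_1,\dots,\phi_n$. When is there a Kripke-Lewis model in which these are exactly the formulas $\psi$ for which she initially believes the nested conditional
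\[
\phi_1>(\phi_2>\cdots(\phi_n>\psi)\cdots)\,?
\]
Such a model changes beliefs state by state, as update does, but its states may carry information that the Boolean language cannot express. So we are also asking when an agent who appears to be revising could in fact be updating. Triviality theorems give necessary conditions. We give a necessary and sufficient one, and show that it cannot be put in the form customary in the theory of belief change.

Our characterization uses five axioms on the result of \emph{pooling} the epistemic states reached by different input sequences (Proposition \ref{P:pool}). For finite languages, a variant covers selection functions generated by orders (Proposition \ref{P:ordered}). We then show that, with at least two atoms, no axioms comparing a bounded number of the agent's own belief sets can do the same job (Proposition \ref{P:width}). Finally, over a fixed finite language with at least two atoms, deciding whether a finite-state agent has a model is EXPSPACE-complete (Proposition \ref{P:complexity}). The impossibility and the lower bound hold for agents who obey the AGM axioms at every step, and for each of the classes of frames in \cite{Bon23}. Both come from one construction, which turns hypergraph colouring problems into revision functions on two atoms.

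Sections \ref{S:functions} and \ref{S:frames} define the functions and the semantics. Section \ref{S:pool} gives the characterization, and Sections \ref{S:width} and \ref{S:complexity} establish its limits. Section \ref{S:compare} compares iterated revision with iterated update, Section \ref{S:literature} discusses earlier work and Section \ref{S:conclusion} concludes. Three longer constructions are in the appendix.

\section{Iterated belief change functions}
\label{S:functions}
Let \At{} be a finite or countably infinite set of \emph{at least two} atoms. Let $\Phi_0$ be the set of Boolean formulas over \At{} and $\Phi_{cn}$ the set of consistent ones. Logically equivalent formulas are identified. A \emph{world} is a truth assignment to \At, and $W$ is the set of worlds. When \At{} is finite we also identify a formula with its set of worlds. We write $K+\phi$ for the deductive closure of $K\cup\{\phi\}$.

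A \emph{history} is a finite sequence of consistent formulas. The letters $\sigma,\rho,\tau$ denote histories, $\varepsilon$ is the empty history, and juxtaposition is concatenation.

\begin{definition}
An \emph{iterated belief change function} $\circ$ assigns to each history $\sigma$ a consistent and deductively closed set $K\circ\sigma\subseteq\Phi_0$, in such a way that $\phi\in K\circ\sigma\phi$. It is an \emph{iterated AGM function} if it also satisfies the remaining AGM axioms after every history, whenever the inputs shown are consistent:
\begin{enumerate}[leftmargin=4.5em]
\item[$(K{\ast}3)$] $K\circ\sigma\phi\subseteq(K\circ\sigma)+\phi$.
\item[$(K{\ast}4)$] If $\lnot\phi\notin K\circ\sigma$ then $K\circ\sigma\subseteq K\circ\sigma\phi$.
\item[$(K{\ast}7)$] $K\circ\sigma(\phi\wedge\psi)\subseteq(K\circ\sigma\phi)+\psi$.
\item[$(K{\ast}8)$] If $\lnot\psi\notin K\circ\sigma\phi$ then $(K\circ\sigma\phi)+\psi\subseteq K\circ\sigma(\phi\wedge\psi)$.
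\end{enumerate}
\end{definition}

\begin{definition}
An \emph{axiom of width $k$} is any collection of conditions, each of which names at most $k$ histories and constrains only the belief sets at those histories.
\end{definition}

The collection may be infinite, the histories may be arbitrarily long, and the conditions need not be computable. Each axiom displayed above has width 2, as do the iteration postulates of Darwiche and Pearl \cite{DP97}. The update axioms $(K\diamond0)$--$(K\diamond7)$ and $(K\diamond9)$ of \cite{Bon23}, imposed after every history, have width at most 4.

\begin{definition}
Let \At{} be finite. A \emph{machine} consists of a finite set $Q$ of epistemic states, an initial state, a transition function $Q\times\Phi_{cn}\to Q$ and a belief set for each state. It \emph{computes} $\circ$ if, for every $\sigma$, the state reached by $\sigma$ has belief set $K\circ\sigma$.
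\end{definition}

\section{Semantics: iterating in Kripke-Lewis frames}
\label{S:frames}
\begin{definition}[\cite{Bon23}]
A \emph{Kripke-Lewis frame} $\langle S,\mathcal B,f\rangle$ has a set of states $S$, a nonempty set $\mathcal B(s)\subseteq S$ of doxastic alternatives for each $s\in S$, and a set $f(s,E)$ for each $s\in S$ and nonempty $E\subseteq S$, subject to:
\begin{itemize}
\item $f(s,E)\neq\varnothing$ (Consistency),
\item $f(s,E)\subseteq E$ (Success),
\item $s\in f(s,E)$ whenever $s\in E$ (Weak Centering).
\end{itemize}
A \emph{model} also assigns a world to each state.
\end{definition}

We write $\ts\phi$ for the set of states whose world satisfies $\phi$, and $\Th(X)$ for the set of formulas true throughout $X$; thus $\Th(\varnothing)=\Phi_0$. Since every consistent formula is a possible input, \emph{all our models have $\ts\phi\ne\varnothing$ for each $\phi\in\Phi_{cn}$}. For $X\subseteq S$ put
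\[
f(X,E)=\bigcup_{t\in X}f(t,E),\qquad f(X,\varepsilon)=X,\qquad f(X,\sigma\phi)=f\bigl(f(X,\sigma),\ts\phi\bigr).
\]

\begin{definition}
Given a model and a state $s$, let $B_\sigma=f(\mathcal B(s),\sigma)$. The model \emph{represents} $\circ$ at $s$ if
\begin{equation}
\tag{IRI}\label{IRI}
K\circ\sigma=\Th(B_\sigma)\quad\text{for every history }\sigma.
\end{equation}
The function is \emph{representable in} a class of frames if it is represented by a model on a frame in that class. It is \emph{representable} if this holds for the class of all frames.
\end{definition}

For histories of length one, \eqref{IRI} is Bonanno's Ramsey Interpretation. In general it says that $\psi\in K\circ\phi_1\cdots\phi_n$ exactly when the nested conditional of the Introduction is believed at $s$. A \emph{path} for $\phi_1\cdots\phi_n$ is a sequence $s_0,\dots,s_n$ with $s_0\in\mathcal B(s)$ and $s_i\in f(s_{i-1},\ts{\phi_i})$. Thus $B_\sigma$ is the set of endpoints of paths for $\sigma$.

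\begin{definition}
A frame is \emph{ordered} if each state $s$ has a well-founded strict partial order $<_s$ on $S$, with least element $s$, such that $f(s,E)$ is the set of minimal elements of $E$. It is a \emph{Lewis frame} if each $<_s$ is given by an ordinal ranking, and a \emph{Stalnaker frame} if each $<_s$ is a well-order.

A \emph{Stalnaker revision frame} is a Stalnaker frame in which, for each $s$, there is an ordinal ranking of $S$ with lowest level $\mathcal B(s)$ such that $f(\mathcal B(s),E)$ is always the set of lowest-ranked states of $E$. A class of frames is \emph{admissible} if it contains every Stalnaker revision frame.
\end{definition}

In an ordered frame, $X\mapsto f(X,E)$ is the KM construction of update, carried out on states. Ordered frames satisfy:
\begin{enumerate}[label=(O\arabic*),leftmargin=4em]
\item if $s\in E$ then $f(s,E)=\{s\}$;
\item if $E\cap F\ne\varnothing$ then $f(s,E)\cap F\subseteq f(s,E\cap F)$;
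\item if $f(s,E)\subseteq F$ and $f(s,F)\subseteq E$ then $f(s,E)=f(s,F)$.
\end{enumerate}
For (O3), if $t\in f(s,E)$ were not minimal in $F$, some minimal element of $F$ would lie below $t$ and would belong to $E$.

The classes of all frames and of ordered, Lewis and Stalnaker frames are admissible. So are Bonanno's three classes. Every Stalnaker frame is an update frame and a strong update frame in his sense, and the ranking in a Stalnaker revision frame gives his conditions $(P_{\ast4})$ and $(P_{\ast8})$ for revision frames.

\begin{remark}
\label{R:lists}
In our constructions $\mathcal B$ is constant, and we call its value the \emph{initial set}. To specify a Stalnaker model we give each state $s$ a \emph{list}: a finite or infinite sequence of states that begins with $s$ and meets $\ts\phi$ for every $\phi\in\Phi_{cn}$. Delete repetitions and place the unlisted states afterwards in any well-order. Then $f(s,\ts\phi)$ consists of the first $\phi$-state on the list.
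\end{remark}

\section{Characterization: axioms on pooled states}
\label{S:pool}
One state of a model may be doxastically possible after several different histories, and it must then respond to further inputs in a way that suits all of them. Our axioms keep track of this.

A \emph{pool} is a nonempty finite set $\Sigma$ of histories. It stands for an agent who accepts everything, conditionals included, that is accepted after some member of $\Sigma$. For any set $\Gamma$ of histories and $\chi\in\Phi_{cn}$ put
\[
\Gamma\chi=\{\sigma\chi:\sigma\in\Gamma\},\qquad\Gamma[\chi]=\Gamma\cup\Gamma\chi.
\]

\begin{definition}
A \emph{pooled extension} of $\circ$ assigns to each pool $\Sigma$ and history $\rho$ a deductively closed, possibly inconsistent, set $K_\Sigma\circ\rho\subseteq\Phi_0$. Writing $K_\Sigma$ for $K_\Sigma\circ\varepsilon$, we require, for all $\phi,\chi\in\Phi_{cn}$:
\begin{enumerate}[label=(A\arabic*),leftmargin=4em]
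\item $K_{\{\sigma\}}\circ\rho=K\circ\sigma\rho$.
\item If $\Sigma\subseteq\Sigma'$ then $K_\Sigma\circ\rho\subseteq K_{\Sigma'}\circ\rho$.
\item $K_{\Sigma\phi}\circ\rho\subseteq K_\Sigma\circ\phi\rho$.
\item $K_\Sigma\circ\rho$ is consistent if and only if $K_\Sigma$ is consistent.
\item $(K_{\Sigma[\chi]}\circ\rho)\cap(K_{\Sigma[\lnot\chi]}\circ\rho)\subseteq K_\Sigma\circ\rho$.
\end{enumerate}
In (A5) the second term on the left is omitted when $\chi$ is a tautology.
\end{definition}

Axiom (A2) is a form of G\"ardenfors' monotonicity principle. Axiom (A3) says that changing and then pooling yields no more than pooling and then changing. Axiom (A5) licenses reasoning by cases, and takes the place of the KM disjunction rule. By (A1) and (A2), $\chi\in K_\Sigma$ whenever some member of $\Sigma$ ends in $\chi$; we use this without further mention.

Fix a pooled extension. A \emph{goal} is a pair $(\rho,\psi)$ of a history and a formula. A nonempty set $\Gamma$ of histories \emph{admits} this goal if $\psi\notin K_\Sigma\circ\rho$ for every pool $\Sigma\subseteq\Gamma$. In that case each such $K_\Sigma$ is consistent, by (A4). We call $\Gamma$ \emph{closed at} the world $w$ if $\Gamma[\chi]=\Gamma$ for every $\chi$ true at $w$.

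\begin{lemma}
\label{L:goal}
Let $\Gamma$ admit the goal $(\rho,\psi)$.
\begin{enumerate}[label=(\Alph*)]
\item Some superset of $\Gamma$ admits the same goal and is closed at some world.
\item If $\Gamma$ is closed at $w$, then $w$ satisfies $K\circ\sigma$ for every $\sigma\in\Gamma$. If moreover $\rho=\varepsilon$, then $\psi$ is false at $w$.
\item For every $\phi\in\Phi_{cn}$, the set $\Gamma\phi$ admits $(\varepsilon,\bot)$. If $\rho=\phi\rho'$, it also admits $(\rho',\psi)$.
\end{enumerate}
\end{lemma}
{\small
\begin{proof}
(A) Admitting a goal depends only on finite subsets, so by Zorn's lemma we may take $\Gamma$ maximal. Let $\Delta=\{\chi\in\Phi_{cn}:\Gamma[\chi]=\Gamma\}$. Suppose that $\chi$ and $\lnot\chi$ are consistent and that neither $\Gamma[\chi]$ nor $\Gamma[\lnot\chi]$ admits the goal. By (A2), there is a single pool $\Sigma\subseteq\Gamma$ for which $\psi$ belongs to both terms on the left of (A5). Then $\psi\in K_\Sigma\circ\rho$, a contradiction. Likewise $\Gamma[\top]$ admits the goal. By maximality, $\Delta$ contains $\chi$ or $\lnot\chi$ for every $\chi\in\Phi_0$.

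If $\chi_1,\dots,\chi_n\in\Delta$ and $\sigma\in\Gamma$, then $\Sigma=\{\sigma\chi_1,\dots,\sigma\chi_n\}\subseteq\Gamma$, and the consistent set $K_\Sigma$ contains every $\chi_i$. So $\Delta$ is consistent. It is therefore the theory of a world, at which $\Gamma$ is closed.

(B) Let $\sigma\in\Gamma$ and let $\chi$ be true at $w$. Then $\Sigma=\{\sigma,\sigma\chi\}\subseteq\Gamma$, and $K_\Sigma$ is a consistent set containing $\chi$ and $K\circ\sigma$. Hence no member of $K\circ\sigma$ is false at $w$. If $\rho=\varepsilon$, then $\psi\notin K_\Sigma$, so $\psi$ is not one of the formulas $\chi$ true at $w$.

(C) Every pool contained in $\Gamma\phi$ has the form $\Sigma\phi$ with $\Sigma\subseteq\Gamma$, so the second claim is (A3). The first follows because $\Gamma$ admits $(\phi,\bot)$, by (A4).
\end{proof}
}

\begin{proposition}
\label{P:pool}
An iterated belief change function is representable if and only if it has a pooled extension.
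\end{proposition}
{\small
\begin{proof}
Given a representation, let $X_\Sigma=\bigcap_{\sigma\in\Sigma}B_\sigma$ and
\begin{equation}
\label{E:sound}
K_\Sigma\circ\rho=\Th\bigl(f(X_\Sigma,\rho)\bigr).
\end{equation}
Axioms (A1) and (A2) are immediate. Axiom (A3) holds because $f(X_\Sigma,\ts\phi)\subseteq X_{\Sigma\phi}$, and (A4) holds by Consistency. Weak Centering gives $X_\Sigma\cap\ts\chi\subseteq X_{\Sigma[\chi]}$, and hence (A5).

Conversely, fix a pooled extension. The states are the pairs $(w,\Gamma)$ such that $\Gamma$ is closed at $w$ and admits some goal; the world of this state is $w$. The initial set consists of the states with $\varepsilon\in\Gamma$. It is nonempty by Lemma \ref{L:goal}(A), since $\{\varepsilon\}$ admits $(\varepsilon,\bot)$.

For a state $(w,\Gamma)$ and $\phi\in\Phi_{cn}$, consider the set of states $(w',\Gamma')$ with $\Gamma\phi\subseteq\Gamma'$. It is nonempty by parts (C) and (A) of the lemma, is contained in $\ts\phi$ by part (B), and contains $(w,\Gamma)$ if $\phi$ is true at $w$. In particular, consistent formulas have nonempty truth sets, so inequivalent formulas have different truth sets. We may therefore take this set as $f((w,\Gamma),\ts\phi)$. On events that are not truth sets put $f(s,E)=E$. This defines a Kripke-Lewis model.

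By induction on $\sigma$, each $(w,\Gamma)\in B_\sigma$ has $\sigma\in\Gamma$. So $K\circ\sigma\subseteq\Th(B_\sigma)$ by part (B). Now let $\psi\notin K\circ\phi_1\cdots\phi_n$. Then $\{\varepsilon\}$ admits $(\phi_1\cdots\phi_n,\psi)$. Using (A) and (C) alternately, we obtain a path $(w_0,\Gamma_0),\dots,(w_n,\Gamma_n)$ in which $\Gamma_i$ admits $(\phi_{i+1}\cdots\phi_n,\psi)$. By (B), $\psi$ is false at $w_n$. This proves \eqref{IRI}.
\end{proof}
}

For ordered frames we need pooled counterparts of the KM axioms that \cite{Bon23} calls $(K\diamond5)$, $(K\diamond2)$ and $(K\diamond6)$:
\begin{enumerate}[leftmargin=4em]
\item[(A5$^+$)] Axiom (A5) holds with $\Sigma[\chi]$ redefined as
\[
\Sigma\cup\Sigma\chi\cup\{\sigma(\phi\wedge\chi):\sigma\phi\in\Sigma,\ \phi\wedge\chi\in\Phi_{cn}\}.
\]
\item[(A6)] If $\phi\in K_\Sigma$ then $K_\Sigma\circ\phi\rho=K_\Sigma\circ\rho$.
\item[(A7)] If $\chi\in K_\Sigma\circ\phi$ and $\phi\in K_\Sigma\circ\chi$ then $K_\Sigma\circ\phi\rho=K_\Sigma\circ\chi\rho$.
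\end{enumerate}

\begin{proposition}
\label{P:ordered}
Let \At{} be finite. For an iterated belief change function the following are equivalent:
\begin{enumerate}[label=(\Alph*)]
\item it is representable in an ordered frame;
\item it is representable in a Lewis frame;
\item it is representable in a Stalnaker frame;
\item it has a pooled extension satisfying \textup{(A5$^+$)}, \textup{(A6)} and \textup{(A7)}.
\end{enumerate}
\end{proposition}
The proof is in the appendix.

\section{Limits of characterization. Part 1: Width}
\label{S:width}
Propositions \ref{P:pool} and \ref{P:ordered} refer to pooled states that the agent may never occupy. One would prefer axioms on her actual belief sets. To show that none of bounded width will do, we introduce a family of iterated AGM functions.

\subsection{Agents who keep a record}
Fix two atoms $p$ and $q$. The agent always has an opinion on $p$, and her life is divided into phases by the reversals of that opinion. She records her last attitude to $q$ in each phase: 1 for belief, 0 for disbelief and $\qm$ for suspension of judgment. On learning just that $p$ is false after all, she suspends judgment on $q$. On learning just that $p$ is true after all, she disbelieves $q$, unless her record belongs to a set $G$, in which case she suspends judgment.

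To make this precise, for $a,b\in\{0,1\}$ let $w_{ab}$ be the world that gives $p$ the value $a$, gives $q$ the value $b$ and falsifies all other atoms. Let $C$ be the set of these four worlds. Let $D$ be the set of worlds that verify finitely many atoms, with a fixed enumeration. Every consistent formula is true somewhere in $D$. Write $\bar a=1-a$, and let $[0]=\{0\}$, $[1]=\{1\}$ and $[\qm]=\{0,1\}$.

A \emph{record} is a nonempty word $r=r_0\cdots r_j$ over $\{0,1,\qm\}$. For $u\in\{0,1\}^m$ and $e\in\{0,1,\qm\}^m$ let
\[
\langle u,e\rangle=0\,u_1e_1\cdots u_me_m.
\]
Let $L$ be a set of nonempty binary words, none a proper prefix of another. Let $G$ be any set of records $\langle u,e\rangle$ with $u\in L$. The \emph{default} after $r=r_0\cdots r_j$ is
\[
d(r)=\begin{cases}\qm&\text{if $j$ is odd or $r\in G$},\\0&\text{otherwise.}\end{cases}
\]

\begin{definition}
\label{D:agent}
The function $\circ_G$ has two kinds of epistemic states: records, and \emph{plain states} $v\in D$. The initial state is the record $0$. Each state ranks $D$, and its belief set is the theory of the first level.
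\begin{itemize}
\item The record $r=r_0\cdots r_j$, with $a=j\bmod2$, ranks first the worlds $w_{ab}$ with $b\in[r_j]$, and then the other world $w_{ab}$, if any. Next come the worlds $w_{\bar ab}$ with $b\in[d(r)]$, and then the other world $w_{\bar ab}$, if any. The worlds of $D\setminus C$ follow one at a time, in the fixed order.

On input $\phi$, consider the best $\phi$-worlds. If they form the set $\{w_{ab}:b\in[z]\}$, overwrite $r_j$ by $z$. If they form the set $\{w_{\bar ab}:b\in[z]\}$, append $z$ to $r$. Otherwise there is one best world $v\notin C$; go to the plain state $v$.
\item The plain state $v$ ranks $v$ first and then the rest of $D$ in the fixed order. On input $\phi$, go to the plain state of the best $\phi$-world.
\end{itemize}
\end{definition}

At every step the new belief set is the theory of the best $\phi$-worlds in a ranking whose first level gives the old belief set. Hence $\circ_G$ is an iterated AGM function.

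Write $e\sqsubseteq e'$ if $e'$ results from $e$ by replacing some (possibly no) occurrences of $\qm$ with bits. We then say that $e'$ \emph{extends} $e$.

\begin{lemma}
\label{L:key}
The following are equivalent:
\begin{enumerate}[label=(\Alph*)]
\item $\circ_G$ is representable in a Stalnaker revision frame;
\item $\circ_G$ is representable;
\item for every $\langle u,e\rangle\in G$ there is a binary word $c\sqsupseteq e$ such that $\langle u,e'\rangle\in G$ whenever $e\sqsubseteq e'\sqsubseteq c$.
\end{enumerate}
\end{lemma}
{\small
\begin{proof}
Clearly (A) implies (B). That (C) implies (A) is proved in the appendix. We show that (B) implies (C).

Write $q^1=q$ and $q^0=\lnot q$. For $u\in L$ of length $m$, let the history $\sigma(u,e)$ consist of $m$ blocks followed by the input $p$. Block $i$ is
\[
p\wedge q^{u_i},\qquad\lnot p,\qquad q^{e_i},
\]
with the third input omitted if $e_i=\qm$. The blocks lead to the record $\langle u,e\rangle$, so
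\begin{equation}
\label{E:test}
\langle u,e\rangle\in G\quad\text{if and only if}\quad\lnot q\notin K\circ_G\sigma(u,e).
\end{equation}
Fix a representation and let $\langle u,e\rangle\in G$. By \eqref{E:test}, some path for $\sigma(u,e)$ ends in a $q$-state. Let $t_i$ be the state on this path just after the input $\lnot p$ of block $i$. Put $c_i=e_i$ if $e_i$ is a bit; otherwise let $c_i$ be the truth value of $q$ at $t_i$. In the latter case $t_i\in f(t_i,\ts{q^{c_i}})$, by Weak Centering.

Suppose that $e\sqsubseteq e'\sqsubseteq c$. Repeating $t_i$ for each $i$ with $e'_i\neq e_i$ gives a path for $\sigma(u,e')$ with the same endpoint. By \eqref{E:test}, $\langle u,e'\rangle\in G$.
\end{proof}
}

Call a word over $\{0,1,\qm\}$ \emph{monochromatic} if exactly one of the symbols 0 and 1 occurs in it.

\begin{corollary}
\label{C:colour}
For each $u\in L$, declare some monochromatic words of length $|u|$ \emph{forbidden} for $u$. Let $G$ consist of the records $\langle u,e\rangle$ with $u\in L$ and $e$ not forbidden for $u$. Then the conditions of Lemma \ref{L:key} hold if and only if, for each $u\in L$, some binary word of length $|u|$ extends no word forbidden for $u$.
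\end{corollary}
{\small
\begin{proof}
The stated property is condition (C) for $e=\qm\cdots\qm$, which is never forbidden. For any other $e$ that is not forbidden, (C) holds automatically. Take a bit $b$ occurring in $e$ and obtain $c$ by replacing each $\qm$ with $\bar b$. Every $e'\ne e$ between $e$ and $c$ contains both bits, and so is not forbidden.
\end{proof}
}

\subsection{No bound on the width of axioms}
\begin{proposition}
\label{P:width}
For every $k$ there is an iterated AGM function $\circ$ such that:
\begin{enumerate}[label=(\Alph*)]
\item $\circ$ is not representable in any Kripke-Lewis frame;
\item on any $k$ histories, $\circ$ agrees with some iterated AGM function that is representable in a Stalnaker revision frame.
\end{enumerate}
Hence, for any admissible class, no set of axioms with a common bound on their width characterizes the functions representable in that class. This remains true when only iterated AGM functions are considered.
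\end{proposition}
{\small
\begin{proof}
Choose $\ell\ge3$ with $2^{\ell-1}>k$. By Ramsey's theorem \cite{Ram30} there is a finite complete graph in which every 2-colouring of the edges has a monochromatic clique on $\ell$ vertices. Number its edges $1,\dots,m$, and let $L=\{u\}$ with $u=0^m$. Forbid the words that have one and the same bit on the edges of some $\ell$-clique and $\qm$ elsewhere. Let $G$ be as in Corollary \ref{C:colour} and let $\circ=\circ_G$. Every binary word extends a forbidden word, so (A) holds.

For (B), fix $k$ histories. The course of a history depends on $G$ only when a symbol is appended to a record of the form $\langle u,e\rangle$. This happens at most once, since all these records have the same length. Let $T$ be the set of words $e$ so encountered in the $k$ histories; then $|T|\le k$. It suffices to find a set $G'$ that satisfies condition (C) of Lemma \ref{L:key} and agrees with $G$ on the records $\langle u,e\rangle$ with $e\in T$.

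Let $e\in T$ be a word that is not forbidden, and let $T_e$ be the set of forbidden words in $T$ that extend $e$. We claim that some binary word $c_e\sqsupseteq e$ extends no member of $T_e$.
\begin{itemize}
\item If $T_e$ is empty there is nothing to prove. If $T_e=\{e'\}$, then $e'$ has a bit at a position where $e$ has $\qm$. Give $c_e$ the opposite bit there.
\item Suppose that $|T_e|\ge2$. Then each $e'\in T_e$ has bits at $\ell-1$ or more positions where $e$ has $\qm$. To see this, take another $e''\in T_e$. If their colours differ, then $e=\qm\cdots\qm$. Otherwise the clique of $e'$ has a vertex outside the clique of $e''$. On the $\ell-1$ edges of the first clique at that vertex, $e''$ has $\qm$, and therefore so does $e$. Thus a uniformly random binary extension of $e$ extends some member of $T_e$ with probability at most $k2^{-(\ell-1)}<1$.
\end{itemize}
Let $G'$ consist of all $\langle u,e'\rangle$ such that $e\sqsubseteq e'\sqsubseteq c_e$ for some $e\in T$ that is not forbidden. The words $c_e$ witness condition (C) for $G'$. By their choice, a word $e'\in T$ has $\langle u,e'\rangle\in G'$ exactly when it is not forbidden. This proves (B).

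Finally, by (B), every condition on $k$ histories that holds for the AGM functions representable in an admissible class also holds for $\circ$. By (A), such conditions cannot characterize representability.
\end{proof}
}

\begin{remark}
It is the common bound that fails. A function that agrees with a representable one on each finite set of histories is itself representable. Indeed, use unary predicates for the atoms and the initial set, and a binary relation for each $f(\cdot,\ts\phi)$. The frame conditions on truth sets and each statement $\psi\in\Th(B_\sigma)$ are then first-order, so compactness applies. On other events put $f(s,E)=E$.
\end{remark}

Proposition \ref{P:width} uses two atoms and long histories. With many atoms the same phenomenon already appears at the second step, if we no longer insist on the AGM axioms. The proof is in the appendix.

\begin{proposition}
\label{P:two}
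Let \At{} be infinite. For every $k$ there is an assignment of belief sets to the histories of length at most two that is not the restriction of a representable function, but that agrees on any $k$ of these histories with a function representable in a Stalnaker frame.
\end{proposition}

\section{Limits of characterization. Part 2: Complexity}
\label{S:complexity}
In this section \At{} is finite and fixed. The \emph{representation problem} for a class of frames asks whether the function computed by a given machine is representable in that class. Machines are given by their full transition tables.

\begin{proposition}
\label{P:complexity}
\leavevmode
\begin{enumerate}[label=(\Alph*)]
\item For every admissible class the representation problem is EXPSPACE-hard, even for machines that compute iterated AGM functions.
\item For the class of all frames, and for the classes of ordered, Lewis and Stalnaker frames, it is EXPSPACE-complete.
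\end{enumerate}
\end{proposition}
{\small
\begin{proof}
(A) We use the corridor tiling problem. An instance gives $n\ge1$ in unary, a finite set of tiles, horizontal and vertical compatibility relations, a set of permitted tiles for each of the four sides, and a seed tile. It asks whether some rectangle of width $2^n$ can be tiled subject to these constraints, with the seed first in the first row. This problem is EXPSPACE-hard, already for Wang tiles with white borders \cite[Theorem 5]{Sch19}.

\emph{The set $L$.} A \emph{cell} is a binary block of fixed length. It holds two $n$-bit numbers $a$ and $a'$, interleaved with the least significant bits first, followed by the code of a tile and an end flag. We call $a$ its address. A word belongs to $L$ if it consists of $0^n$ followed by a nonempty sequence of cells such that:
\begin{itemize}
\item the end flag is 1 in the last cell and only there;
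\item $a'=a+1\bmod2^n$ in each cell, $a=0$ in the first cell and $a'=0$ in the last;
\item when a new row is begun at each cell with address 0, the horizontal, side and seed constraints hold.
\end{itemize}
The end flag makes $L$ prefix-free. A deterministic automaton of polynomial size recognizes $L$. It stores its position in the prefix or the current cell, a carry, the current and previous tiles, and a constant number of further bits.

Let $u\in L$, let $1\le i\le n$, and let $x,y$ be positions with $n<x<y\le|u|$. Call $(x,y)$ an \emph{$i$-fault} if one of the following holds:
\begin{enumerate}[label=(F\arabic*),leftmargin=4em]
\item $x$ carries a bit of $a'$ in one cell, $y$ carries the corresponding bit of $a$ in the next cell, and these bits differ;
\item $x$ and $y$ are the first positions of two cells in consecutive rows whose tiles are vertically incompatible and whose addresses agree in bit $i$.
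\end{enumerate}
A \emph{fault} is a pair that is an $i$-fault for every $i$. If (F1) never occurs, each row has the addresses $0,\dots,2^n-1$ in order, and a fault is exactly a violation of the vertical constraint. So the faultless words of $L$ are precisely the encodings of tilings.

\emph{The forbidden words.} For $u\in L$, forbid the following words of length $|u|$, which have $\qm$ at every position not mentioned:
\begin{enumerate}[label=(\roman*)]
\item the words with 0 at a single position $i\le n$;
\item the words with 0 at all but exactly one of the positions greater than $n$;
\item the words with 1 at three positions $i\le n<x<y$ such that $(x,y)$ is not an $i$-fault.
\end{enumerate}
All these words are monochromatic. Suppose that a binary word $c$ extends none of them. By (i), it has 1 at every position $i\le n$. By (ii), it has 1 at two positions $x<y$ beyond $n$. By (iii), $(x,y)$ is a fault. Conversely, if $(x,y)$ is a fault, the word with 1 exactly at $1,\dots,n,x,y$ extends no forbidden word.

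Let $G$ be as in Corollary \ref{C:colour}. If there is no tiling, $\circ_G$ is representable in a Stalnaker revision frame. If there is a tiling, $\circ_G$ is not representable in any frame.

\emph{The machine.} The set $G$ is recognized by a deterministic automaton constructible in polynomial time. It checks the form $\langle u,e\rangle$ with $u\in L$, and runs three tests in parallel. The tests for (i) and (ii) need a counter up to $n$ and constant further memory. The test for (iii) learns $i$ from the first $n$ positions. It then stores its position within the current cell and, for each of $x$ and $y$, the position within the cell, the bit carried, and the tile and $i$-th address bit of that cell. It also counts, up to 2, the cell boundaries and row boundaries between $x$ and $y$. This is a constant number of items, each with polynomially many values.

A machine for $\circ_G$ need not store the whole record $r_0\cdots r_j$. It suffices to store $r_j$, the parity of $j$, and the state of this automaton after $r_0\cdots r_{j-1}$. With the $|W|$ plain states, this gives a machine constructible in polynomial time. Since EXPSPACE is closed under complement, (A) follows.

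\smallskip
(B) We first bound the size of a model. Suppose that the function computed by a machine with state set $Q$ is represented by a model. For the three ordered classes take a Stalnaker model, as Proposition \ref{P:ordered} allows. For $\theta\in Q$ let $Y_\theta$ be the union of the sets $B_\sigma$ over the histories $\sigma$ that lead to $\theta$. The \emph{type} $h(t)$ of a state $t$ consists of its world and the set $\{\theta:t\in Y_\theta\}$. In the Stalnaker case it also includes the order in which the worlds first appear in $<_t$. There are at most $|W|!\,2^{|Q|}$ types.

Form a model on the types that occur, with initial set $h(B_\varepsilon)$ and
\[
f'(x,\ts\phi)=h\bigl(f(h^{-1}(x),\ts\phi)\bigr).
\]
Since $h^{-1}(h(Y_\theta))=Y_\theta$, induction on $\sigma$ gives $h(B_\sigma)\subseteq B'_\sigma\subseteq h(Y_\theta)$, where $\theta$ is the state reached by $\sigma$. Both outer sets have theory $K\circ\sigma$, so the new model represents the same function.

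For the class of all frames, put $f'(x,E)=E$ on the remaining events. In the Stalnaker case let $N_v=f'(x,\ts{\{v\}})$ for $v\in W$. Then $f'(x,\ts\phi)=N_v$, where $v$ is the first $\phi$-world in the order stored in $x$, and the first of the sets $N_v$ is $\{x\}$. Rank the sets $N_v$ in that order and put all other states last. This extends $f'$ to a Lewis frame.

We can now enumerate, in exponential space, all models of this size, given by their tables on truth sets or by their rankings. A history at which a model and the machine disagree can be guessed one input at a time, storing only a machine state and a set of model states. By Savitch's theorem this test can be made deterministic in exponential space.
\end{proof}
}

A machine is a finite structure, with a constant for its initial state, a unary function for each input and a unary predicate for each world. The lower bound therefore excludes a much broader kind of characterization than Proposition \ref{P:width} considers, one that may quantify over epistemic states and over relations among them.

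\begin{corollary}
For no admissible class is there a first-order or second-order sentence that holds of a machine exactly when its function is representable in that class.
\end{corollary}
{\small
\begin{proof}
A fixed second-order sentence can be evaluated on finite structures in polynomial space. By the space hierarchy theorem, no EXPSPACE-hard problem is in PSPACE.
\end{proof}
}

\begin{corollary}
\label{C:delay}
For each $n\ge1$ there is an iterated AGM function, computed by a machine of size polynomial in $n$, that is not representable, but that agrees on all histories of length at most $2^{2^n}$ with a single function representable in a Stalnaker revision frame.
\end{corollary}
{\small
\begin{proof}
Take tiles $(b,c)\in\{0,1\}^2$, read as a digit and an incoming carry. The next tile in the row must have carry $bc$, and the tile in the same column of the next row must have digit $b+c\bmod2$. The first column has carry 1, the first row has digits 0, the last row has digits 1, and the seed is $(0,1)$. The rows count in binary. So tilings exist, and each has at least $2^{2^n}$ rows.

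Apply the reduction above; the resulting $\circ_G$ is not representable. Obtain $G'$ by removing from $L$ the faultless words and from $G$ the corresponding records. By Corollary \ref{C:colour}, $\circ_{G'}$ is representable in a Stalnaker revision frame. Each input adds at most one symbol to the record, and every removed record has more than $2^{2^n}+1$ symbols. So the two functions agree on the stated histories.
\end{proof}
}

\section{Comparing iterated revision and iterated update}
\label{S:compare}
Let \At{} be finite. The familiar triviality argument takes the following form here (compare \cite{Gar86,Bra07,Etl09}). Suppose that a representable iterated AGM function leaves three worlds $w,v,v'$ open after $\sigma$. A state $t\in B_\sigma$ with world $w$ belongs to both $B_{\sigma\{w,v\}}$ and $B_{\sigma\{w,v'\}}$. By the AGM axioms, the further input $\{v,v'\}$ yields only $v$ in the first case and only $v'$ in the second. So $f(t,\ts{\{v,v'\}})$ is empty, which is impossible.

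Thus a revising agent can be an updater only if she never leaves more than two worlds open. One might expect the remaining cases to be easy to describe. But every function $\circ_G$ is among them, so the full difficulty of the representation problem is present in the cases that this argument sets aside as trivial.

A simple answer does emerge under the second postulate of Darwiche and Pearl \cite{DP97}:
\begin{equation}
\tag{C2}\label{C2}
\text{if $\phi\wedge\psi$ is inconsistent then }K\circ\sigma\phi\psi=K\circ\sigma\psi.
\end{equation}
Call a function \emph{move-to-front} if it starts from a linear order of $W$, always believes the theory of the first world, and responds to $\phi$ by moving the first $\phi$-world to the front. This is Boutilier's natural revision \cite{Bou93} applied to a linear order.

\begin{proposition}
Let \At{} be finite. An iterated AGM function satisfying \eqref{C2} is representable in an ordered frame if and only if it is move-to-front.
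\end{proposition}
{\small
\begin{proof}
For a move-to-front function, take the linear orders of $W$ as states, each with its first element as its world. The list of an order gives the results of moving its first, second, \dots, last element to the front. The initial set contains just the starting order.

Conversely, by the representation theorem for revision \cite{KM91b}, each $\sigma$ determines a total preorder $\le_\sigma$ on $W$ whose minimal $E$-worlds are the worlds of $K\circ\sigma E$, and whose first level gives $K\circ\sigma$. Suppose that distinct worlds $a,b$ are tied in $\le_\sigma$. Take a third world $c$ and put $\tau=\sigma\{c\}$. By \eqref{C2}, the history $\tau\{a,b\}$ leaves both $a$ and $b$ open. Let $t\in B_{\tau\{a,b\}}$ have world $a$. By (O2), $t\in B_{\tau\{a\}}$. The input $\{b,c\}$ yields only $b$ after $\tau\{a,b\}$, by $(K{\ast}4)$. It yields only $c$ after $\tau\{a\}$, by \eqref{C2} and $(K{\ast}4)$. So $f(t,\ts{\{b,c\}})$ is empty, a contradiction.

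Hence every $\le_\sigma$ is linear. If $v$ is its first $E$-world, then $B_{\sigma E}=B_{\sigma\{v\}}$ by (O3). So $\le_{\sigma E}$ equals $\le_{\sigma\{v\}}$, which begins with $v$ and, by \eqref{C2}, agrees with $\le_\sigma$ on the other worlds.
\end{proof}
}

\section{Related literature}
\label{S:literature}
The frames and the one-step interpretation are those of Bonanno \cite{Bon23}. His later paper \cite{Bon26} translates the axioms into modal logic and shows that the logic of update is contained in the logic of revision. Like \cite{Pep96}, these papers compare single changes of a given belief set. In \cite{Bon23} the KM disjunction rule is left out of the axioms, since the semantics plays its part. Propositions \ref{P:pool} and \ref{P:width} show what happens under iteration: the rule returns as (A5), and the resulting constraints on the agent's own belief sets have no bounded width.

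Grahne \cite{Gra98} and Ryan and Schobbens \cite{RS97} connect update with the Ramsey test in logics whose formulas include conditionals. There epistemic states can be conjoined within the language. A pooled extension supplies such conjunctions for an agent of whom we know only the Boolean beliefs. Boutilier \cite{Bou93} and Rott \cite{Rot11} work in the opposite direction, using iterated revision to give acceptance conditions for nested conditionals. We ask when such acceptance conditions can be obtained from truth conditions at states. The triviality theorems of G\"ardenfors \cite{Gar86}, Bradley \cite{Bra07} and Etlin \cite{Etl09} exhibit particular obstacles to doing so.

Postulates for iterated update in the style of Darwiche and Pearl are studied by Ferm\'e and Gon\c calves \cite{FG23} and Fang et al.\ \cite{Fan24}. Their semantics changes the orders attached to worlds from one step to the next. Berger, Lehmann and Schlechta \cite{BLS99} characterize iterated updates that come from a preference over sequences of worlds. In our setting the selection function is fixed once and for all, on a set of states that is not given in advance.

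Ben-Naim \cite{Ben06} showed that distance-based revision has no finite characterization of a standard kind, and Tur\'an and Yaggie \cite{TY14} proved a non-characterizability result for a class of operators defined by partial orders. The strategy of constructing a non-representable operator that locally resembles representable ones is taken from that line of work. Those counterexamples use unboundedly many worlds, whereas Proposition \ref{P:width} holds with four.

Several of our tools are standard. Lemma \ref{L:goal} is a Lindenbaum argument, and the upper bound uses filtration. The lists in the proof of Proposition \ref{P:ordered} adapt the decomposition of a choice function into linear orders by Aizerman and Malishevski \cite{AM81}. Tagging tiles with binary addresses is a common device. The lower bound is close in spirit to the theorem of Haase and Pi\'orkowski \cite{HP23} that emptiness of the universal projection of an automatic relation is EXPSPACE-complete. The link between these tools and belief revision is Lemma \ref{L:key}.

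\section{Conclusion}
\label{S:conclusion}
Iterated belief change can be read as belief in nested Kripke-Lewis conditionals exactly when the agent's epistemic states can be pooled in accordance with (A1)--(A5). With two atoms or more, this requirement cannot be reduced to axioms of bounded width on her own beliefs. For finite-state agents over a fixed finite language, checking it is EXPSPACE-complete. The short lists of axioms that relate revision to update for one step therefore have no counterpart for iterated change in this semantics.

Two questions remain. Proposition \ref{P:ordered} is proved for finite languages only; in infinite languages, well-foundedness is a further constraint. And for the three classes of \cite{Bon23}, whose defining conditions involve the belief relation, we have proved the EXPSPACE lower bound but not a matching upper bound.

\small
\appendix
\section{Proofs of Proposition \ref{P:ordered}, Lemma \ref{L:key} and Proposition \ref{P:two}}

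\noindent\textbf{Proof of Proposition \ref{P:ordered}.}
Clearly (C) implies (B) and (B) implies (A). Given (A), define the pooled extension by \eqref{E:sound}. By (O2), the inclusion $X_\Sigma\cap\ts\chi\subseteq X_{\Sigma[\chi]}$ holds also for the enlarged pools, which gives (A5$^+$). Axioms (A6) and (A7) follow by applying (O1) and (O3) at each state of $X_\Sigma$. So (A) implies (D).

Assume (D). From now on $\Gamma[\chi]$, and hence closure at a world, have the enlarged meaning of (A5$^+$). The proof of Lemma \ref{L:goal} applies unchanged. The states are the tuples $(w,\Gamma,\rho,\psi)$ such that $\Gamma$ is closed at $w$ and admits $(\rho,\psi)$; the world of such a state is $w$. The initial set consists of the states with $\varepsilon\in\Gamma$.

Fix a state $s=(w,\Gamma,\rho,\psi)$. If $\Gamma$ admits $(E\rho',\psi)$ and $w\in E$, then it admits $(\rho',\psi)$. Indeed, for any pool $\Sigma\subseteq\Gamma$ we have $\Sigma[E]\subseteq\Gamma$, and (A2) and (A6) give
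\[
K_\Sigma\circ\rho'\subseteq K_{\Sigma[E]}\circ\rho'=K_{\Sigma[E]}\circ E\rho'.
\]
So $\Gamma$ admits $(\bar\rho,\psi)$, where $\bar\rho$ results from $\rho$ by deleting its longest initial segment of inputs true at $w$.

\smallskip\noindent$\bullet$ \emph{The list of $s$.} It begins with $s$ and will contain one state for each world. Let $R\ne\varnothing$ be the set of worlds not yet represented on it. A \emph{candidate} is a state whose set of histories contains $\Gamma R$. By Lemma \ref{L:goal}, candidates exist and their worlds belong to $R$. Append a candidate and repeat.

If $\bar\rho=\varepsilon$, the choices are arbitrary. If $\bar\rho=E\rho'$, then $w\notin E$, so initially $E\subseteq R$. Choose candidates with worlds outside $E$ for as long as possible. When this stops, we still have $E\subseteq R$, and every candidate has its world in $E$. By parts (A) and (B) of Lemma \ref{L:goal}, $\Gamma R$ does not admit $(\varepsilon,E)$. So for some pool $\Sigma_0\subseteq\Gamma$,
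\[
E\in K_{\Sigma_0R}\subseteq K_{\Sigma_0}\circ R.
\]
Let $\Sigma$ be a pool with $\Sigma_0\subseteq\Sigma\subseteq\Gamma$. Then $E\in K_\Sigma\circ R$ by (A2). Also $R\in K_{\Sigma E}\subseteq K_\Sigma\circ E$, because $E$ entails $R$. By (A7), $K_\Sigma\circ R\rho'=K_\Sigma\circ E\rho'$, and this set does not contain $\psi$. By (A2), $\Gamma$ admits $(R\rho',\psi)$. Hence $\Gamma R$ admits $(\rho',\psi)$, and some candidate has goal $(\rho',\psi)$. Append that candidate, which becomes the first $E$-state on the list, and finish arbitrarily.

\smallskip\noindent$\bullet$ \emph{$K\circ\sigma\subseteq\Th(B_\sigma)$.} By Lemma \ref{L:goal}(B), it suffices to show that $\sigma$ belongs to the set of histories of each state in $B_\sigma$. This is clear for $\varepsilon$. Suppose that $\sigma\in\Gamma$, and let $t$ be the first $F$-state on the list of $s$. If $t=s$, then $\sigma F\in\Gamma$ by closure. Otherwise $F\subseteq R$, where $R$ was the set of remaining worlds when $t$ was appended. The set of histories of $t$ contains $\sigma R$ and is closed at a world of $F$, so it contains $\sigma(R\cap F)=\sigma F$.

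\smallskip\noindent$\bullet$ \emph{$\Th(B_\sigma)\subseteq K\circ\sigma$.} From a state with goal $(\rho,\psi)$, the history $\rho$ leads to a state where $\psi$ is false. We prove this by induction on the length of $\rho$. The deleted initial inputs leave the state unchanged. If $\bar\rho=\varepsilon$, apply Lemma \ref{L:goal}(B). If $\bar\rho=E\rho'$, the input $E$ leads to a state with goal $(\rho',\psi)$. Now if $\psi\notin K\circ\sigma$, then $\{\varepsilon\}$ admits $(\sigma,\psi)$, so some state in the initial set has this goal. Hence $\psi\notin\Th(B_\sigma)$, and (C) holds.\hfill$\square$

\bigskip
\noindent\textbf{Proof that (C) implies (A) in Lemma \ref{L:key}.}
A state of the model will guess the value of $q$ in each phase, and keep a partial copy of the agent's record. An input that refutes its guess moves it, and so tells it what the agent now believes. An input that confirms its guess leaves it where it is.

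A \emph{copy} is a nonempty word $x=x_0\cdots x_j$ over $\{0,1,\dot0,\dot1\}$. The symbol $b$ matches only $b$, while $\dot b$ matches both $b$ and $\qm$. We call $b$ the \emph{bit} of either symbol. A copy and a record \emph{match} if they have the same length and match at every position.

The states of the model are the plain states $v\in D$, with world $v$, and the pairs $(\gamma,x)$, where $\gamma=\gamma_1\gamma_2\cdots$ is an infinite binary sequence and $x=x_0\cdots x_j$ is a copy. The world of $(\gamma,x)$ is $w_{ab}$, where $a=j\bmod2$ and $b$ is the bit of $x_j$. Put
\[
y(\gamma,x)=\begin{cases}
0&\text{if $d(r)=0$ for every record $r$ matching $x$},\\
\dot\gamma_{j+1}&\text{if $d(r)=\qm$ for every record $r$ matching $x$},\\
\dot0&\text{otherwise.}
\end{cases}
\]
Write $y=y(\gamma,x)$ and let $g$ be its bit. For every $r$ matching $x$,
\begin{equation}
\label{E:guess}
g\in[d(r)],\qquad\text{and $y$ is dotted if $d(r)=\qm$}.
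\end{equation}
The list of $(\gamma,x)$ is
\[
(\gamma,x),\quad(\gamma,x_0\cdots x_{j-1}\bar b),\quad(\gamma,xy),\quad(\gamma,x\bar g),
\]
followed by the plain states of $D\setminus C$ in the fixed order. The list of a plain state consists of itself and then all plain states in the fixed order. The initial set consists of all the states $(\gamma,0)$.

\smallskip\noindent$\bullet$ \emph{The frame can be taken to be a Stalnaker revision frame.} Since $d(0)=0$, the list of $(\gamma,0)$ begins with $(\gamma,0),(\gamma,1),(\gamma,00),(\gamma,01)$. In its well-order, insert directly after each of these four states all the other states with the same copy. They have the same world, so the selection on truth sets is unaffected. Place the remaining states in a well-order that is independent of $\gamma$ and begins with $D\setminus C$ in the fixed order. Now rank $S$ by taking the four groups as the first four levels and the remaining states one at a time. Each $(\gamma,0)$ selects a lowest-ranked state of $E$. Each lowest-ranked state $(\gamma,x)$ of $E$ in one of the four groups is selected by $(\gamma,0)$. So this ranking is as required.

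\smallskip\noindent$\bullet$ \emph{The copies match the record.} We claim that, after any history, the state reached from $(\gamma,0)$ is the agent's plain state if she is in one, and otherwise has the form $(\gamma,x)$ with $x$ matching her record. This is true initially, and it is preserved from plain states. Let $x$ match $r$, so that $b\in[r_j]$, and let the input be $\phi$. Consider the first of the following cases that applies.
\begin{enumerate}
\item $\phi$ is true at $w_{ab}$. The copy is unchanged. The symbol $r_j$ either stays the same or changes from $\qm$ to $b$, so it still matches $x_j$.
\item $\phi$ is true at $w_{a\bar b}$. Both last symbols become $\bar b$.
\item $\phi$ is true at $w_{\bar ag}$. The copy gains $y$. By \eqref{E:guess}, the record gains $g$ or $\qm$, and it gains $\qm$ only if $y=\dot g$.
\item $\phi$ is true at $w_{\bar a\bar g}$. Both words gain $\bar g$.
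\item $\phi$ is false throughout $C$. Both go to the same plain state.
\end{enumerate}
This proves the claim. It follows that every state of $B_\sigma$ has a world that the agent leaves open after $\sigma$.

\smallskip\noindent$\bullet$ \emph{Every world left open is reached.} If only one world is open, this follows from the claim. So suppose that $\sigma$ leads to a record $r=r_0\cdots r_j$ with $r_j=\qm$. Then $j\ge1$ and $d(r_0\cdots r_{j-1})=\qm$, since overwriting never turns a bit into $\qm$. Let $(\gamma,x)$ be the state reached from $(\gamma,0)$. Only the last symbol of a copy is ever changed, and a change never produces a dotted symbol. Therefore
\begin{equation}
\label{E:dotted}
\text{if $x_i$ is dotted, then }x_i=y(\gamma,x_0\cdots x_{i-1}).
\end{equation}
In particular, a dotted symbol at an even position $i$ is $\dot\gamma_i$. Note that $x_j$ is dotted, because it matches $\qm$. If $j$ is even, the two values of $\gamma_j$ give the two open worlds.

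If $j$ is odd, then $r_0\cdots r_{j-1}=\langle u,e\rangle\in G$, where $j=2m+1$ and $m=|u|$. Any $\gamma$ with $\gamma_j=0$ gives the world $w_{10}$. To obtain $w_{11}$, take $c$ from condition (C) and choose $\gamma$ with
\[
\gamma_j=1,\qquad
\gamma_{2i}=\begin{cases}c_i&\text{if }e_i=\qm,\\1-e_i&\text{otherwise}\end{cases}
\qquad(1\le i\le m).
\]
We determine $x_0\cdots x_{2m}$ from \eqref{E:dotted} and the fact that it matches $\langle u,e\rangle$. The symbol $x_0$ is never dotted, so it is 0. If $e_i=\qm$, then $x_{2i}$ is dotted and equals $\dot c_i$. If $e_i$ is a bit, then $\dot\gamma_{2i}$ does not match it, so $x_{2i}=e_i$.

Suppose that $x_{2i-1}$ is dotted for some $i\le m$, and take the least such $i$. By \eqref{E:dotted}, some record in $G$ matches $x_0\cdots x_{2i-2}$. The symbols at its odd positions are $u_1,\dots,u_{i-1}$. So a proper prefix of $u$ belongs to $L$, which is impossible. Hence $x_{2i-1}=u_i$ for all $i\le m$.

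The records matching $x_0\cdots x_{2m}$ are therefore exactly the $\langle u,e'\rangle$ with $e\sqsubseteq e'\sqsubseteq c$. By (C) they all belong to $G$. So $x_j=\dot\gamma_j=\dot1$, and the world reached is $w_{11}$. This proves \eqref{IRI}.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{P:two}.}
Let $m=k+2$ and choose distinct worlds $w,y_1,\dots,y_m,z_1,\dots,z_m$ in $D$. Put $Y=\{y_1,\dots,y_m\}$ and $Z=\{z_1,\dots,z_m\}$. For a linear order $\alpha$ of $Z$, let $D_\alpha$ enumerate $D$ as follows: $w$, then $y_1,\dots,y_m$, then $Z$ in the order $\alpha$, then the rest in the fixed order. For each $i$ fix an order $\alpha_i$ that begins with $z_i$.

The states are the triples $(v,\alpha,\beta)$, where $v\in D$ is the world and $\alpha,\beta$ are linear orders of $Z$. The list of $(v,\alpha,\beta)$ begins with the state itself and then runs through the worlds $v'$ in the order $D_\alpha$. It contains $(w,\beta,\beta)$ for $v'=w$, and $(v',\alpha_1,\alpha_1)$ for every other $v'$. Let $A$ be the set of states $(y_j,\alpha,\beta)$ such that $z_j$ is first in $\beta$ but not in $\alpha$. Let $M_i$ be the Stalnaker model whose initial set consists of $A$ and the \emph{extra state} $(w,\alpha_i,\alpha_i)$. All these models start with the worlds $\{w\}\cup Y$. We compare them on histories $\phi$ and $\phi\psi$.

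\smallskip\noindent$\bullet$ \emph{$\phi$ is false at $w$.} The extra state moves to some $(v,\alpha_1,\alpha_1)$. The world $v$ depends on $i$ only if $\phi$ is false throughout $Y$ and true somewhere in $Z$. In that case the same state is also reached from $A$, because every order occurs as a second component in $A$. So $B_\phi$, and hence $B_{\phi\psi}$, does not depend on $i$.

\smallskip\noindent$\bullet$ \emph{$\phi$ is true at $w$.} The extra state stays, so the worlds of $B_\phi$ do not depend on $i$. A state $(y_j,\alpha,\beta)\in A$ stays if $\phi$ is true at $y_j$, and otherwise moves to $(w,\beta,\beta)$. All orders occur as second components of the resulting states, unless $\phi$ is true at exactly one $y_j$. In that case the orders that occur are those not beginning with $z_j$.

The world to which $\psi$ takes the extra state depends on $i$ only if $\psi$ is false throughout $\{w\}\cup Y$ and true somewhere in $Z$. For such $\psi$, the states coming from $A$ already reach every $\psi$-world of $Z$, with one exception. If $\phi$ is true at exactly one $y_j$ and $\psi$ is true throughout $Z$, they reach just $Z\setminus\{z_j\}$. Let $T_j$ be the set of these exceptional histories $\phi\psi$.

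\smallskip
The sets $T_j$ are disjoint. Outside their union, all the $M_i$ give the same belief sets. On $T_j$, every $M_i$ with $i\ne j$ gives $\Th(Z\setminus\{z_j\})$. Assign these common values to the histories of length at most two. Any $k$ histories miss some $T_i$, and $M_i$ agrees with the assignment on them.

Suppose that some model represents the whole assignment. No other set of worlds has the same theory as a given finite set, so $B_\varepsilon$ contains a state $t$ with world $w$. Choose histories $\phi_j\psi\in T_j$, for $j=1,\dots,m$, with the same $\psi$. By Weak Centering, $t\in B_{\phi_j}$ for every $j$. The worlds of $f(t,\ts\psi)$ therefore lie in $\bigcap_j(Z\setminus\{z_j\})=\varnothing$, contrary to Consistency.\hfill$\square$

\end{document}
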